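# ON THE SAMPLE SIZE REQUIRED BY KERNEL ESTIMATES AND THE USEFULNESS OF SUPERKERNELS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be a kernel estimate of a density $f$ on $\mathbb R^d$. We show that for all $n$ and $d$, all densities and all kernels, signed or not,

$$\mathbb E\int|f_n-f|\ \ge\ \frac{1}{321\sqrt{1+n2^{-d/2}}}.$$

The threshold $2^{d/2}$ is sharp: with $(2+\delta)^{d/2}$ observations, the smallest possible error tends to zero as $d\to\infty$. For nonnegative kernels, the smallest possible error is of order $n^{-2/(d+4)}$, uniformly in $n$ and $d$, with limiting constant 2. For every log-concave density, a small error requires $n\ge(cd/\log(30\int|K|))^{d/4}$, and this is sharp at the normal density. For products of a univariate density of bounded variation and finite variance, superkernels need only $C^d$ observations, while every nonnegative kernel needs $(cd)^{d/4}$.

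*Key words and phrases.* Density estimation, kernel estimate, $L_1$ error, lower bounds, superkernel, curse of dimensionality.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent random vectors with density $f$ on $\mathbb R^d$. A *kernel* is a real integrable function $K$ with $\int K=1$. We study

$$f_n(y)=\frac1n\sum_{i=1}^nK(y-X_i),\qquad J=J(n,f,K)=\mathbb E\int|f_n-f|.$$

The kernel may depend upon $n$, $d$ and $f$, so smoothing factors and smoothing matrices are absorbed in it. A *superkernel* is an even kernel whose Fourier transform equals 1 near the origin. The limits of the method are measured by

$$R(n,d)=\inf_f\inf_KJ(n,f,K),\qquad R_+(n,d)=\inf_f\inf_{K\ge0}J(n,f,K).$$

A minimax bound says that some density is hard to estimate. A lower bound for $R$ says that all of them are.

On the real line, the orders of magnitude are known. Devroye and Penrod (1984) showed that a standard nonnegative kernel cannot improve on the rate $n^{-2/5}$ for any density. Devroye (1988) allowed the kernel to change with $n$, and Devroye (1989) obtained the universal bound $1/\sqrt{528n}$. Devroye (1992) found the exact asymptotic error of superkernels, and proved that they are optimal among fixed kernels for certain analytic densities. In Remark 16 of that paper he considers the best pair of a kernel and a density. He also cautions that the advantage of superkernels is established only in the limit, and asks at what sample sizes it appears.

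In $\mathbb R^d$, Scott and Wand (1991) assessed the sample sizes required for particular densities. Holmström and Klemelä (1992) gave $L_1$ bounds for fixed $d$ and $n\to\infty$. McDonald (2017) obtained minimax bounds with $d$ growing, and Biroli and Mézard (2024) described the fluctuations of certain positive radial kernel estimates when $\log n$ is proportional to $d$. These results leave open whether a favorable density and a kernel designed for it can escape the curse of dimensionality. We know of no earlier $L_1$ result that excludes this.

Our main results are Theorems 1 and 2. They show that the best pair needs $(\sqrt2+o(1))^d$ observations. Theorem 3 solves the same problem for nonnegative kernels. Theorems 4 and 5 answer the question about sample sizes when $d$ is large: for ordinary product densities, superkernels give a small error long before any nonnegative kernel reaches the error $1/100$. The kernels are nonrandom throughout, and we have not tried to optimize the numerical constants.

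## 2. High dimensions

The following picture is not used in the proofs, but it explains the answers. Write $\phi_s$ for the centered normal density with covariance $sI$. It occupies a volume proportional to $s^{d/2}$. If $f=\phi_t$ and $K=\phi_s$, then $n$ copies of the kernel can fill the region occupied by $K*f$ only when $n^{2/d}\ge1+t/s$. A useful kernel must have some mass at a scale $s\le t$. This suggests the threshold $2^{d/2}$.

A nonnegative kernel also moves the mass of $f$ from scale $t$ to scale $t+s$. If $f$ is a uniform mixture of the scales in $(0,t)$, the bias is about $2s/t\approx2n^{-2/d}$. If $f$ has a single scale, the bias is small only when $s/t$ is below $d^{-1/2}$, which leads to $d^{d/4}$. A signed kernel can undo this movement by extrapolation.

Section 3 gives the general lower bound. The results on the best pairs are stated in Section 4 and proved in Section 5. Section 6 deals with log-concave and product densities.

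## 3. Lower bounds for the performance

We write $\|\cdot\|$ for the $L_1$ norm, $I_A$ for an indicator and $\hat g$ for a Fourier transform. The vectors $U_1,U_2,\dots$ are independent and uniform on the unit ball of $\mathbb R^d$. For a complex integrable function $k$, define the variation

$$V(k)=\mathbb E\int\Big|\frac1n\sum_{i=1}^nk(y-X_i)-k*f(y)\Big|\,dy.$$

This is a seminorm, and $V(k)\le2\|k\|$. We use the standard inequalities

$$\|K*f-f\|\le J\le\|K*f-f\|+V(K),\qquad V(k)\le n^{-1/2}\int\sqrt{|k|^2*f}.\tag{1}$$

The last one is obtained by integrating a pointwise bound.

The first lemma says that the kernel cannot put much mass at places reached by few observations.

**LEMMA 1.** *We always have $J\ge1/(6\sqrt n)$. Furthermore, let $H$ be measurable, with $0\le H(x,y)\le|K(y-x)|$ and $\mathbf P\{H(X,y)>0\}\le\theta$ for all $y$. Then*

$$\int\mathbb EH(X,y)\,dy\le10J\sqrt{1+n\theta}.$$

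PROOF. For independent random signs $\epsilon_i$ and real numbers $c_i$, we have $\mathbb E|\sum\epsilon_ic_i|\ge(\frac12\sum|c_i|^2)^{1/2}$ [Szarek (1976)]. Averaging over real projections extends this to complex $c_i$. Primes will refer to an independent copy of the sample.

Choose $t$ with $|\hat f(t)|=1/2$, and put $\xi_j=e^{it\cdot X_j}$. Then $J\ge\mathbb E|\hat K(t)n^{-1}\sum\xi_j-\hat f(t)|$. By Jensen's inequality, $|\hat K(t)|\ge1-2J$. Also, $\mathbb E|\xi_1-\xi_1'|\ge\frac12\mathbb E|\xi_1-\xi_1'|^2=3/4$. By symmetrization,

$$2J\ge\frac{|\hat K(t)|}{n}\,\mathbb E\Big|\sum_j(\xi_j-\xi_j')\Big|\ge\frac{|\hat K(t)|}{\sqrt{2n}}\,\mathbb E|\xi_1-\xi_1'|\ge\frac{1-2J}{2\sqrt n}.$$

This proves the first statement.

Next, fix $y$ with $|K|*f(y)<\infty$. Put $K_i=K(y-X_i)$, $H_i=H(X_i,y)$ and $g=K*f(y)$. By symmetrization and Jensen's inequality,

$$2\sqrt2\,n\,\mathbb E|f_n(y)-f(y)|\ge\mathbb E\sqrt{\sum(K_i-K_i')^2}\ge\mathbb E\sqrt{\sum(K_i-g)^2}\ge\mathbb E\sqrt{\sum H_i^2}-\sqrt n\,|g|.$$

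Let $N_i$ be the number of indices $j\ne i$ with $H_j>0$. It is independent of $H_i$, and its mean is at most $n\theta$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\sqrt{\sum H_i^2}\ge\sum_i\mathbb E\frac{H_i}{\sqrt{1+N_i}}\ge\frac{n\,\mathbb EH_1}{\sqrt{1+n\theta}}.$$

Integrate over $y$, and use $\|K*f\|\le1+J$ and the first statement:

$$\frac{\int\mathbb EH(X,y)\,dy}{\sqrt{1+n\theta}}\le2\sqrt2J+\frac{1+J}{\sqrt n}\le10J.\qquad\square$$

For $0<p<1$, there are a level $\ell>0$ and a set $A$ such that $\{f>\ell\}\subseteq A\subseteq\{f\ge\ell\}$ and $\int_Af=p$. We call $A$ a *$p$-core*. Note that $\ell\operatorname{vol}(A)\le p$. Since $K*f-f$ has integral zero,

$$\int_AK*f\ge p-J/2.\tag{2}$$

Lemma 1, with $H(x,y)=I_{A^c}(x)(|K|I_B)(y-x)$, shows that for any set $B$ of finite volume,

$$(1-p)\int_B|K|\le10J\sqrt{1+n\ell\operatorname{vol}(B)}.\tag{3}$$

The next comparison is known. For results of this kind, see Kanter (1977) and Madiman, Melbourne and Xu (2017).

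**LEMMA 2.** *Let $0\le g_i\le1/v_i$ and $\int g_i\le1$ for $1\le i\le k$. If $\operatorname{vol}(C)\le v$, then*

$$\int_Cg_1*\cdots*g_k\le\mathbf P\Big\{\Big|\sum_{i=1}^kv_i^{1/d}U_i\Big|\le v^{1/d}\Big\}.$$

PROOF. Increase the $g_i$ to densities with the same upper bounds. By the inequality of Brascamp, Lieb and Luttinger (1974), the integral does not decrease when $I_C$ and all the $g_i$ are replaced by their symmetric decreasing rearrangements. It then equals $\int g_1G$, where $G$ is a convolution of symmetric decreasing functions, and so is itself symmetric decreasing. Among densities bounded by $1/v_1$, this is largest for the uniform density on the centered ball of volume $v_1$. Repeat for $g_2,\dots,g_k$. $\square$

**THEOREM 1.** *For all $n$ and $d$, all densities $f$ and all kernels $K$,*

$$\mathbb E\int|f_n-f|\ge\frac1{321\sqrt{1+n2^{-d/2}}}.$$

PROOF. Let $A$ be a $\frac12$-core, of volume $v$, and put $f_0=fI_{A^c}$. Then $2f_0$ is a density bounded by $1/v$. By (2), some translate $B$ of $A$ satisfies $\int_B|K|\ge(1-J)/2$. For $u>0$, define

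$$B_u=\{z\in B:|K(z)|>u\},\qquad v_u=\operatorname{vol}(B_u)\le v,\qquad q_u=f_0*I_{B_u}.$$

Take $\theta=2^{-d/2}$ and

$$H(x,y)=I_{A^c}(x)\int_0^\infty I_{\{y-x\in B_u,\ q_u(y)\le\theta\}}\,du.$$

Clearly $H(x,y)\le|K(y-x)|$. For fixed $y$, the events $\{X\notin A,\ y-X\in B_u\}$ are nested and have probabilities $q_u(y)$. Hence $\mathbf P\{H(X,y)>0\}\le\theta$.

If $v_u>0$, then $2q_u/v_u$ is the convolution of two densities bounded by $1/v_u$. The set $\{q_u>\theta\}$ has volume at most $v_u/(2\theta)$. By Lemma 2,

$$\frac2{v_u}\int_{\{q_u\le\theta\}}q_u\ge\mathbf P\{|U_1+U_2|^d>2^{d/2}/2\}\ge\frac18.$$

For the last step, consider the event on which $|U_1|^d>1/2$, $|U_2|^d>1/2$ and $U_1\cdot U_2\ge0$. It follows that

$$\int\mathbb EH(X,y)\,dy=\int_0^\infty\Big(\int_{\{q_u\le\theta\}}q_u\Big)du\ge\frac1{16}\int_B|K|\ge\frac{1-J}{32}.$$

Lemma 1 gives $1-J\le320J\sqrt{1+n\theta}$, which proves the theorem. $\square$

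## 4. The best density and the best kernel

We now state that the threshold in Theorem 1 is the right one, and that nonnegative kernels behave quite differently.

**THEOREM 2.** *For every $m>2$,*

$$\lim_{d\to\infty}\ \sup_{n\ge m^{d/2}}R(n,d)=0.$$

*Consequently, if $N_d(\varepsilon)$ is the least $n$ with $R(n,d)\le\varepsilon$, then*

$$\lim_{d\to\infty}N_d(\varepsilon)^{1/d}=\sqrt2\qquad\text{for all }0<\varepsilon<1/321.$$

**THEOREM 3.** *There is a universal constant $c>0$ such that for all $n$ and $d$,*

$$c\,n^{-2/(d+4)}\le R_+(n,d)\le18\,n^{-2/(d+4)}.$$

*If $d\to\infty$ and $n^{1/d}\to\infty$, then $R_+(n,d)\sim2n^{-2/(d+4)}$.*

REMARK 1. The transition is discontinuous. For $n=\lceil m^{d/2}\rceil$, the limit inferior of $R(n,d)$ is at least $1/321$ for every $m<2$, and the limit is zero for every $m>2$. With nonnegative kernels, the error stays bounded away from zero for every $m$. The exponential base needed for a small error $\varepsilon$ is then about $\sqrt{2/\varepsilon}$ instead of $\sqrt2$.

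REMARK 2. The density constructed for Theorem 2 is a modified stable density with index close to 2. The kernel is a deconvolution kernel that uses a very small part of $f$ to reconstruct the rest. The density for Theorem 3 is the normalized Green function of a random walk in a ball.

REMARK 3. Theorem 2 remains true if only superkernels are allowed. The kernel $K$ in its proof is even. If $L$ is a superkernel and $L_h=h^{-d}L(\cdot/h)$, then $K+L_h-K*L_h$ is a superkernel, and it tends to $K$ in $L_1$ as $h\to\infty$. It remains to note that $|J(n,f,K)-J(n,f,K')|\le\|K-K'\|$.

## 5. Proofs of Theorems 2 and 3

We need normal densities with complex variance. For $\operatorname{Re}w>0$, put $\phi_w(x)=(2\pi w)^{-d/2}\exp(-|x|^2/(2w))$. Its Fourier transform is $\exp(-w|t|^2/2)$, and

$$|\phi_w|=(\cos\arg w)^{-d/2}\phi_s,\qquad s=\frac{|w|^2}{\operatorname{Re}w}\ge\operatorname{Re}w.\tag{4}$$

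**LEMMA 3.** *Let $a,b>0$ and $m>1+b/a$. There is a constant $c_1=c_1(a,b,m)>0$ with the following property. If $f$ is a mixture of the densities $\phi_t$, $0<t\le b$, if $|k|\le\phi_s$ for some $s\ge a$, and if $n\ge m^{d/2}$, then $V(k)\le5e^{-c_1d}$.*

PROOF. Choose $\gamma\in(0,1)$ with $e^\gamma(1+\gamma)(1+b/a)<m$. Let $k_1$ be the restriction of $k$ to $\{|z|^2\ge(1-\gamma)sd\}$, and let $D=\{|y|^2\le(1+\gamma)(s+b)d\}$. Then $V(k-k_1)\le2\mathbf P\{\chi_d^2<(1-\gamma)d\}$. The contribution of $D^c$ to $V(k_1)$ is at most

$$2\int_{D^c}\phi_s*f\le2\mathbf P\{\chi_d^2>(1+\gamma)d\}.$$

Both probabilities decrease exponentially in $d$. Next,

$$\int|k_1|^2\le\sup|k_1|\le(2\pi se^{1-\gamma})^{-d/2},\qquad\operatorname{vol}(D)\le\big(2\pi e(1+\gamma)(s+b)\big)^{d/2}.$$

By the Cauchy–Schwarz inequality, the contribution of $D$ is at most

$$\Big(\frac{\operatorname{vol}(D)}n\int|k_1|^2\Big)^{1/2}\le\Big(\frac{e^\gamma(1+\gamma)(1+b/a)}m\Big)^{d/4}.\qquad\square$$

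PROOF OF THEOREM 2. The second statement follows from the first and Theorem 1. We prove the first in five steps. Nothing chosen in Steps 1–4 depends upon $d$.

STEP 1. Fix $0<\eta<1/6$. Since $m>2$, we can choose $0<a<1<b$ with $1+b/a<m$. With $c_1$ as in Lemma 3, choose $\psi\in(0,\pi/4)$ so small that

$$(\cos\psi)^{-1/2}<e^{c_1}.\tag{5}$$

Put $\omega=\pi/2-\psi/2$, and let $\Sigma$ be the closed sector $\{|\arg\lambda|\le\omega\}$.

For $0<\alpha<1$, let $T_\alpha$ be the positive stable random variable with $\mathbb Ee^{-\lambda T_\alpha}=\exp(-\lambda^\alpha)$ for $\operatorname{Re}\lambda\ge0$. It has a density, and its moments of positive order less than $\alpha$ are finite [Feller (1971)]. The Laplace transform shows that $T_\alpha\to1$ in probability as $\alpha\uparrow1$. We may therefore fix $\alpha$ so that $T=T_\alpha$ satisfies

$$\mathbf P\{T\notin[a,b]\}\le\eta,\qquad\text{and}\qquad\cos(\alpha x)\le b\cos x\quad\text{for }|x|\le\omega.$$

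STEP 2. Let $T^-$ have the law of $T$ given $T\le b$, and put $W(\lambda)=\mathbb Ee^{-\lambda T^-}$. We show that the truncation creates no zeros in $\Sigma$. On $\Sigma$ we have $\operatorname{Re}\lambda^\alpha\le1+b\operatorname{Re}\lambda$, and so

$$\big|\mathbb Ee^{-\lambda T}I_{\{T>b\}}\big|\le\eta e^{-b\operatorname{Re}\lambda}\le e\eta\,|\exp(-\lambda^\alpha)|\le\tfrac12|\exp(-\lambda^\alpha)|.$$

Hence

$$|W(\lambda)|\ge\tfrac12\exp(-|\lambda|^\alpha),\qquad\lambda\in\Sigma.\tag{6}$$

STEP 3. Let $T^+$ have the law of $T$ given $T\ge a$. The densities of $T^+$ and $T^-$ are within $4\eta$ of each other in $L_1$. Fix $\beta\in(\alpha,1)$, and put $Y=T^++\zeta T_\beta$, with independent summands. For small enough $\zeta>0$, the densities of $Y$ and $T^-$ are within $5\eta$ of each other. Fix such a $\zeta$, and define

$$q(\lambda)=\frac{e^{a\lambda}\,\mathbb Ee^{-\lambda Y}}{W(\lambda)}=\frac{\mathbb Ee^{-\lambda(T^+-a)}\,\exp(-(\zeta\lambda)^\beta)}{W(\lambda)}.$$

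This function is continuous on $\Sigma$ and analytic in its interior. By (6) and $T^+\ge a$,

$$|q(\lambda)|\le2\exp\big(|\lambda|^\alpha-\zeta^\beta|\lambda|^\beta\cos\omega\big),\qquad\lambda\in\Sigma.$$

Since $Y$ has a finite moment of order $\alpha/2$, we also have $q(\lambda)=1+O(|\lambda|^{\alpha/2})$ as $\lambda\to0$ in $\Sigma$.

STEP 4. We claim that there is a finite complex measure $\nu$ on $\{|\arg z|\le\psi\}$ with

$$q(\lambda)=\int e^{-\lambda z}\,\nu(dz),\qquad\lambda\ge0.\tag{7}$$

Put $q_0(\lambda)=q(\lambda)-e^{-\lambda}$. By Step 3, $q_0$ tends to zero at infinity in $\Sigma$, and $\int_{\partial\Sigma}|q_0(\mu)/\mu|\,|d\mu|<\infty$. For $\lambda>0$, Cauchy's formula gives

$$q_0(\lambda)=\frac1{2\pi i}\int_{\partial\Sigma}\frac{q_0(\mu)}{\mu-\lambda}\,d\mu.$$

For $\mu=re^{\pm i\omega}$, write

$$\frac1{\lambda-\mu}=e^{\pm i\psi}\int_0^\infty\exp(-\lambda se^{\pm i\psi})\exp(\mu se^{\pm i\psi})\,ds.$$

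The last exponential has modulus $\exp(-rs\sin(\psi/2))$, whose integral over $s$ is $1/(r\sin(\psi/2))$. Substitution thus represents $q_0$ as the Laplace transform of a finite complex measure on the two rays $\arg z=\pm\psi$. Adding a unit mass at $z=1$ proves (7) for $\lambda>0$. The case $\lambda=0$ follows by continuity.

STEP 5. On $\mathbb R^d$, define

$$f=\mathbb E\phi_{T^-},\qquad K=\int\phi_{a+z}\,\nu(dz).$$

By (4), $K$ is integrable. With $\lambda=|t|^2/2$, we have $\hat f(t)=W(\lambda)$ and

$$\hat K(t)=e^{-a\lambda}q(\lambda)=\frac{\mathbb Ee^{-\lambda Y}}{W(\lambda)}.$$

This transform is real and even, and equals 1 at the origin. Thus $K$ is an even kernel, and $K*f=\mathbb E\phi_Y$. By Step 3, $\|K*f-f\|\le5\eta$.

On the support of $\nu$, we have $\operatorname{Re}(a+z)\ge a$ and $|\arg(a+z)|\le\psi$. By (4) and Lemma 3, for all $n\ge m^{d/2}$,

$$V(K)\le\int V(\phi_{a+z})\,|\nu|(dz)\le5\,|\nu|(\mathbb C)\,(\cos\psi)^{-d/2}e^{-c_1d}.$$

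This tends to zero by (5). Since $\eta$ is arbitrary, (1) completes the proof. $\square$

PROOF OF THEOREM 3. Put $S_j=U_1+\cdots+U_j$. We treat the upper bounds first. Let $K$ be the density of $U_1$. For $\rho>1$, let $\sigma$ be the first $j$ with $|S_j|>\rho$. This stopping time has geometric tails, and Wald's identity gives $\mathbb E\sigma\ge\mathbb E|S_\sigma|^2\ge\rho^2$.

Let $g_j$ be the density of the measure $\mathbf P\{S_j\in\cdot\,,\ \sigma>j\}$, and put $G=\sum_{j\ge1}g_j$. Then $\int G=\mathbb E\sigma-1$ and $K*G=G-K+g$, where $g$ is the density of $S_\sigma$. The density $f=G/\int G$ therefore has bias at most $2/(\rho^2-1)$. Since $K^2*f$ vanishes outside the ball of radius $\rho+1$, (1) and the Cauchy–Schwarz inequality give $V(K)\le\sqrt{(\rho+1)^d/n}$.

Put $N=n^{1/(d+4)}$ and $\rho+1=\gamma N$. Whenever $\gamma N>2$, we obtain

$$R_+(n,d)\le\frac2{\gamma N(\gamma N-2)}+\frac{\gamma^{d/2}}{N^2}.$$

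For $N\ge3$, the choice $\gamma=1$ gives $R_+\le7/N^2$. For $N<3$, we have $R_+\le2\le18/N^2$. If $d,N\to\infty$, then any fixed $\gamma<1$ gives $\limsup N^2R_+\le2/\gamma^2$. This proves both upper bounds.

The lower bounds take three steps.

STEP 1. We have $\mathbb E|S_j|^2=jd/(d+2)$ and

$$\operatorname{Var}|S_j|^2=j\operatorname{Var}|U_1|^2+2j(j-1)\mathbb E(U_1\cdot U_2)^2\le\frac{4j}{d^2}+\frac{2j^2}d.$$

By Chebyshev's inequality,

$$\lim_{d\to\infty}\sup_{j\ge1}\mathbf P\{|S_j|^2\le\gamma j\}=0\qquad\text{for each }\gamma<1.\tag{8}$$

There is also a universal $\gamma_0\in(0,1)$ such that

$$\mathbf P\{|S_j|^2\le\gamma_0j\}\le1/4\qquad\text{for all }j,d.\tag{9}$$

Indeed, (8) takes care of all but finitely many dimensions. In each remaining dimension, use the central limit theorem for large $j$ and absolute continuity for the other $j$.

STEP 2. Let $f$ and $K\ge0$ be arbitrary, and fix $0<\eta\le1/4$. Assume that $J\le\eta^4/20$. Let $A$ be a $(1-\eta^2)$-core of volume $v$, and put

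$$u=\frac{400nJ^2}{\eta^8v},\qquad B=\{K>u\},\qquad M=(2uv)^{2/d}.$$

By Lemma 1, $M\ge1$. Since $\operatorname{vol}(B)\le1/u$ and $\ell\le1/v$, inequality (3) gives

$$\eta^2\int_BK\le10J+10J\sqrt{n/(uv)}\le\eta^4.$$

Let $Z_1,\dots,Z_k$ have density $K$ and be independent of each other and of $X$. Put $j=\lceil(1-\eta)k\rceil$. As $\int_BK\le\eta^2$, Markov's inequality shows that with probability at least $1-\eta$, at least $j$ of the $Z_i$ fall outside $B$. Given which of them do so, these vectors are independent, with densities bounded by $2u$. Apply Lemma 2 to the first $j$ of them, conditionally on $X$ and the other vectors. This yields

$$\mathbf P\{X+Z_1+\cdots+Z_k\in A\}\le\eta+\mathbf P\{|S_j|^2\le M\}.$$

On the other hand, convolution with $K$ is a contraction in $L_1$, so $\|K^{*k}*f-f\|\le kJ$. The probability on the left is thus at least $1-\eta^2-kJ/2$. We conclude that

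$$kJ/2\ge1-2\eta-\mathbf P\{|S_j|^2\le M\}.\tag{10}$$

STEP 3. By the definition of $M$,

$$Jn^{2/(d+4)}=(MJ)^{d/(d+4)}\,(\eta^8/800)^{2/(d+4)}.\tag{11}$$

Take first $\eta=1/4$ and $k=\lceil2M/\gamma_0\rceil\le3M/\gamma_0$. Then $M\le\gamma_0j$, so (9) and (10) give $MJ\ge\gamma_0/6$. By (11), $Jn^{2/(d+4)}$ is at least a universal positive constant. The same is obvious if $J>\eta^4/20$.

Now let $\eta$ be small, and take $k=\lceil M/(1-\eta)^2\rceil$, so that $M\le(1-\eta)j$. By (8) and (10), $kJ\ge2-6\eta$ for all $d\ge d(\eta)$. Hence $MJ\ge(1-\eta)^2(2-7\eta)$. By (11),

$$Jn^{2/(d+4)}\ge(1-\eta)^2(2-7\eta)-o(1)\qquad\text{as }d\to\infty,$$

uniformly over all $n,f,K$ with $J\le\eta^4/20$. In the remaining case, $Jn^{2/(d+4)}>\eta^4n^{2/(d+4)}/20$, which tends to infinity when $n^{1/d}$ does. Let $\eta\downarrow0$. $\square$

## 6. Superiority of superkernels

The densities of Section 5 were constructed for the purpose. For more familiar densities, the cost of a nonnegative kernel is much greater, because $\log f(X)$ is concentrated. For $0<\kappa\le1$, call $f$ *$\kappa$-regular* if there is a number $\mu$ with

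$$\mathbf P\{|\log f(X)-\mu|>td\}\le3e^{-\kappa t^2d},\qquad0<t\le1.$$

Bobkov and Madiman (2011, Theorem 1.2) proved that every log-concave density has this property, with $\kappa=1/16$. The next theorem shows that the necessary sample size is governed by $\int|K|$.

**THEOREM 4.** (i) *If $f$ is $\kappa$-regular and $J(n,f,K)\le1/100$, then*

$$n\ge\left(\frac{\kappa d}{512\log(30\int|K|)}\right)^{d/4}.$$

(ii) *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all $d$ and $1\le\Lambda\le e^d$, some kernel with $\int|K|\le\Lambda$ satisfies $J(n,\phi_1,K)\le\varepsilon$ whenever*

$$n\ge\left(\frac{C_\varepsilon d}{\log(30\Lambda)}\right)^{d/4}.$$

PROOF. (i) Let $A$ be a $\frac12$-core with level $\ell$. Then $\ell$ is a median of $f(X)$, and $\operatorname{vol}(A)\le1/\ell$. We first note that

$$\mathbf P\{f(X)>\ell e^{td}\}\le3e^{-\kappa t^2d/8},\qquad0<t\le1.\tag{12}$$

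This is trivial if the right-hand side is at least 1. Otherwise $3e^{-\kappa t^2d/4}<1/2$. Regularity at $t/2$ then gives $\log\ell\ge\mu-td/2$, and a second application gives (12).

Put $\tau=n^{-2/d}\le1$ and $t=\tau/8$. Let $g$ be any density bounded by $n\ell$. By (12), and Lemma 2 applied to $fI_{\{f\le\ell e^{td}\}}$ and $g$,

$$\int_Af*g\le3e^{-\kappa\tau^2d/512}+\mathbf P\{|e^{-t}U_1+\sqrt\tau\,U_2|\le1\}.$$

If $|U_1|,|U_2|\ge e^{-t}$ and $U_1\cdot U_2\ge-\sqrt\tau/10$, then

$$|e^{-t}U_1+\sqrt\tau\,U_2|^2\ge e^{-4t}+\tau e^{-2t}-\frac\tau5\ge1-\frac\tau2+\frac{3\tau}4-\frac\tau5>1.$$

We have $\mathbf P\{|U_1|<e^{-t}\}=e^{-td}$. The bound for spherical caps gives $\mathbf P\{U_1\cdot U_2<-s\}\le e^{-s^2d/2}$ [Ball (1997), Lemma 2.2]. Therefore

$$\int_Af*g\le3e^{-\kappa\tau^2d/512}+2e^{-\tau d/8}+e^{-\tau d/200}\le6e^{-\kappa\tau^2d/512}.\tag{13}$$

Write $|K|=\int_0^\infty I_{B_u}\,du$, where $B_u=\{|K|>u\}$. The sets $B_u$ of volume at most $1/(n\ell)$ are nested, so their union obeys the same volume bound. By (3), their total contribution to $\|K\|$ is at most $20\sqrt2J\le0.29$. For every other $u$, apply (13) to $g=I_{B_u}/\operatorname{vol}(B_u)$. Together with (2), this gives

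$$0.495\le\int_A|K|*f\le0.29+6\|K\|e^{-\kappa\tau^2d/512}.$$

Thus $\log(30\|K\|)\ge\kappa dn^{-4/d}/512$, as required.

(ii) Put $r=1+\lfloor\log\Lambda/\log27\rfloor$. Then $1\le r\le d$ and $\log(30\Lambda)\le7r$. We use the maximally flat polynomial of filter design [Herrmann (1971)],

$$P(z)=\sum_{j=r}^{2r-1}\binom{2r-1}jz^j(1-z)^{2r-1-j}=\sum_{j=r}^{2r-1}a_jz^j.$$

By the binomial theorem, $1-P(z)=(1-z)^rQ(z)$ for a polynomial $Q$. For both $P$ and $Q$, the absolute values of the coefficients sum to at most $3^{2r-1}$. Since $P(z)=z$ when $r=1$, we always have $\sum|a_j|\le27^{r-1}\le\Lambda$. Define the kernel

$$K=\sum_{j=r}^{2r-1}a_j\phi_{jh},\qquad h=\frac{\varepsilon}{54\sqrt{rd}}.$$

Let $s\ge1$ and $\rho=\frac12\sqrt{r/d}$. On the circle $|w-s|=\rho$, formula (4) gives $\|\phi_w\|\le(1-\rho^2)^{-d/4}\le e^{r/12}$. By Cauchy's estimate,

$$\|\partial_s^r\phi_s\|\le r!\,\rho^{-r}e^{r/12}\le(3\sqrt{rd})^r.$$

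Let $\Gamma$ denote convolution with $\phi_h$. Then $(1-\Gamma)^r\phi_1$ is an $r$th difference of $s\mapsto\phi_s$ with step $h$. Hence

$$\|\phi_1-K*\phi_1\|=\|Q(\Gamma)(1-\Gamma)^r\phi_1\|\le9^r(3h\sqrt{rd})^r\le\varepsilon/2.$$

Finally, a direct computation gives $\int\sqrt{\phi_s^2*\phi_1}=(1+2/s)^{d/4}$. All variances in $K$ are at least $rh$, so (1) yields

$$V(K)\le\frac{e^d}{\sqrt n}\Big(\frac{109}\varepsilon\sqrt{\frac dr}\Big)^{d/4}.$$

This is at most $\varepsilon/2$ in the stated range of $n$ if $C_\varepsilon$ is large enough. $\square$

For a regular density, then, a sample of size $C^d$ can give error $1/100$ only if $\int|K|$ is exponentially large in $d$. We show next that superkernels succeed with such samples, even for discontinuous densities. Put $w(x)=\prod_i(1+x_i^2)$. For an integer $s\ge1$ and $D\ge1$, let $\mathcal F(s,D)$ be the class of densities such that:

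- $\int fw\le D^d$;
- for every $S\subseteq\{1,\dots,d\}$, the distribution $(\prod_{i\in S}\partial_i^s)f$ is a signed measure of total variation at most $D^d$.

The construction below is that of Smolyak (1963). We need only follow its dependence upon $d$.

**THEOREM 5.** *Let $0<\gamma<s/(2s+1)$. There are a constant $C=C(s,\gamma)$ and superkernels $K$, depending only upon $n,d,s,\gamma$, such that $J(n,f,K)\le(CD)^dn^{-\gamma}$ for all $D\ge1$ and $f\in\mathcal F(s,D)$.*

PROOF. Let $L$ be an even Schwartz function on $\mathbb R$ with $\hat L=1$ on $[-1,1]$. Put $\Delta_0=L$ and $\Delta_j=L_{2^{-j}}-L_{2^{1-j}}$ for $j\ge1$. For a vector $\mathbf j$ of $d$ nonnegative integers, put $|\mathbf j|=\sum j_i$ and $\Delta_{\mathbf j}(x)=\prod\Delta_{j_i}(x_i)$. Choose $0<s'<s$ and $p>1/2$ with $\gamma=s'/(2s'+2p)$, and define

$$K=\sum_{|\mathbf j|\le k}\Delta_{\mathbf j},\qquad k=\Big\lfloor\frac{\log_2n}{2s'+2p}\Big\rfloor.$$

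For $j\ge1$, $\hat\Delta_j$ vanishes on $[-1,1]$. Thus $\hat K=1$ on $[-1,1]^d$, and $K$ is a superkernel. In what follows, $C$ may change from line to line.

The transform of $L-L_2$ vanishes near zero, so $L-L_2$ is the $s$th derivative of a Schwartz function. By scaling, each $\Delta_j$ with $j\ge1$ is the $s$th derivative of a function of norm at most $C2^{-sj}$. Moving these derivatives onto $f$ gives $\|\Delta_{\mathbf j}*f\|\le(CD)^d2^{-s|\mathbf j|}$. The series $\sum\Delta_{\mathbf j}*f$ has sum $f$, because the sums of the $\Delta_{\mathbf j}$ over cubes form an approximate identity. Hence

$$\|K*f-f\|\le(CD)^d2^{-s'k}\sum_{\mathbf j}2^{-(s-s')|\mathbf j|}\le(CD)^dn^{-\gamma}.$$

Similarly, $(\int\Delta_{\mathbf j}^2w)^{1/2}\le C^d2^{|\mathbf j|/2}$, and so

$$\Big(\int K^2w\Big)^{1/2}\le C^d2^{pk}\sum_{\mathbf j}2^{-(p-1/2)|\mathbf j|}\le C^dn^{1/2-\gamma}.$$

Since $\int1/w=\pi^d$ and $w(x+y)\le2^dw(x)w(y)$, (1) and the Cauchy–Schwarz inequality give

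$$V(K)\le\Big(\frac{(2\pi)^d}n\int K^2w\int fw\Big)^{1/2}.\tag{14}$$

This is at most $(CD)^dn^{-\gamma}$. $\square$

**COROLLARY.** *Let $g$ be a univariate density of bounded variation and finite variance, and let $f(x)=\prod_{i=1}^dg(x_i)$. There are constants $c,C>0$, depending only upon $g$, such that:*

(a) *every nonnegative kernel has $J>1/100$ for all $n<(cd)^{d/4}$;*

(b) *superkernels that do not depend upon $g$ have $J\le e^{-d}$ for all $n\ge C^d$.*

PROOF. The density $g$ is bounded, and $\int\sqrt g<\infty$. Thus $\int g\,e^{|\log g|/2}\le\int(g^{1/2}+g^{3/2})<\infty$. By Bernstein's inequality, $f$ is $\kappa$-regular for some $\kappa$ depending only upon $g$. Part (a) follows from Theorem 4. Also, $f\in\mathcal F(1,D)$ for some $D=D(g)$. Part (b) follows from Theorem 5 with $\gamma=1/4$. $\square$

REMARK 4. Take $g(x)$ proportional to $(\sin(x/4)/x)^4$ and $K(x)=\prod L(x_i)$. The bias is zero, and (14) gives $R(n,d)\le C^d/\sqrt n$. Together with Theorem 1, this shows that

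$$\frac{2^{d/4}}{321}\le\liminf_{n\to\infty}\sqrt n\,R(n,d)\le\limsup_{n\to\infty}\sqrt n\,R(n,d)\le C^d.$$

Thus the constant of the best pair in Remark 16 of Devroye (1992) grows exponentially with the dimension.

## 7. Data-based kernels and open questions

By conditioning, Theorem 1 and the lower bounds of Theorem 3 also hold for a kernel selected from an independent sample of any size. They cannot hold for a kernel that is an arbitrary function of $f$ and of the same sample: with $n=1$, the choice $K=f(\cdot+X_1)$ has no error. We have not treated the intermediate case in which only a smoothing factor depends upon the data.

Two exponential bases remain unknown. One is the base in Remark 4. The other governs the sample size for the normal density with unrestricted kernels, which by Theorems 1 and 4 lies between a constant multiple of $2^{d/2}$ and $C^d$ for each small fixed error.
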